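\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}

\title{Optimal rates for learning from partial correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In learning from partial correction, an expert inspects a prediction with $c$ components and repairs one wrong component of its own choosing. Dasgupta and Luby showed that $O((c/\epsilon)\log(|\cH|/\delta))$ such steps suffice to learn a finite class $\cH$. We show that for classes of VC dimension $d$, finite or not, the optimal number of steps is $\Theta((d\log(2c)+\log(1/\delta))/\epsilon)$. We also determine, up to constant factors, the worst-case rate of the original algorithm, and the optimal rate for learners that may only display answers given by some hypothesis in the class.
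\end{abstract}

\section{Introduction}

Checking a piece of work is often much easier than redoing it. Consider a system that is learning to fill in a form with $c$ fields from a scanned document. It draws a document at random and shows its completed form to a clerk. If everything is in order, the clerk signs off. If not, the clerk rewrites one faulty field and moves on. The system is told nothing about the other $c-1$ fields, and it has no say in which fault gets reported.

This is the {\em partial correction} model of \citet{DL17}. Their main theorem says that, however unhelpfully the corrections are chosen, a learner that keeps a consistent hypothesis from a finite class $\cH$ reaches error $\epsilon$, with probability $1-\delta$, within
\begin{equation}\label{eq:DL}
O\left(\frac{c\log|\cH|+c\log(1/\delta)}{\epsilon}\right)
\end{equation}
steps. This is $c$ times the usual bound for learning from complete answers, and it is silent about infinite classes. We ask what partial feedback really costs. It turns out that the size of the class can be replaced by its dimension, and the factor $c$ by $\log c$, with no loss at all in the dependence on $\epsilon$ and $\delta$.

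\subsection{Learning procedure}
\label{sec:model}

There is a set $\Q$ of queries and a set $\Y$ of $k\ge2$ labels. A {\em predictor} is a map $f:\Q\to\Y^c$, and $f(q,j)$ denotes component $j\in[c]=\{1,\ldots,c\}$ of the answer $f(q)$. The learner knows a class $\cH$ of predictors. It does not know the target $h^*\in\cH$ or the distribution $\mu$ on $\Q$. Step $t$ goes as follows.
\begin{enumerate}
\item The learner commits to a predictor $f_t$.
\item A query $q_t$ is drawn from $\mu$, independently of the past, and the answer $f_t(q_t)$ is displayed.
\item If $f_t(q_t)=h^*(q_t)$, the expert accepts. Otherwise it names some $j$ with $f_t(q_t,j)\ne h^*(q_t,j)$ and reveals $h^*(q_t,j)$.
\end{enumerate}
At the end, the learner outputs a predictor. Write
\[
B(f)=\{q: f(q)\ne h^*(q)\},\qquad \err(f)=\mu(B(f)).
\]
The goal is error at most $\epsilon$ with probability at least $1-\delta$, for every $h^*$, $\mu$ and expert. The expert may randomize, and may use everything except the future queries.

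We compare three kinds of learner. The {\em base algorithm} of Dasgupta and Luby lets $f_t$ be an arbitrary $h_t\in\cH$ that agrees with all earlier feedback; it succeeds if some $h_t$ has error at most $\epsilon$. A {\em legal} learner uses and outputs only legal predictors, meaning those with $f(q)\in\{h(q):h\in\cH\}$ for every $q$. This is the right requirement when the display has to be a well-formed object, such as a tree. An {\em unrestricted} learner may use any predictor.

We view $\cH$ as a class of $\Y$-valued functions on $\Q\times[c]$, and by its {\em dimension} we mean its Natarajan dimension. This is the largest number of points at which one can choose two labels each so that $\cH$ realizes every combination of them. For $k=2$ it is the VC dimension.

Logarithms are base two, and constants in $O,\Omega,\Theta$ are absolute. We take $\Q$ to be countable to avoid questions of measurability. In proving upper bounds we fix all private coins, so that the run is a function of the queries.

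\subsection{Results}

Our main result (Theorem~\ref{thm:main}) is an unrestricted learner that needs only
\[
O\left(\frac{d\log(ck)+\log(1/\delta)}{\epsilon}\right)
\]
steps for any class of dimension $d$. No learner has a better worst-case guarantee, as long as $k\le2^c$ (Theorem~\ref{thm:lower-all}).

We settle the other two cases as well. For binary labels, all $c\ge1$, $d\ge8$, $\epsilon\le1/64$ and $\delta\le1/4$, the number of steps needed in the worst case over classes of VC dimension at most $d$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{2.2}
\begin{tabular}{llc}
Learner & Number of steps & Theorems\\ \hline
Best unrestricted & $\Theta\left(\dfrac{d\log(2c)+\log(1/\delta)}{\epsilon}\right)$ & \ref{thm:lower-all}, \ref{thm:main}\\
Best legal & $\Theta\left(\dfrac{cd\log(2c)+\log(1/\delta)}{\epsilon}\right)$ & \ref{thm:legal}, \ref{thm:lower-rest}\\
Base algorithm & $\Theta\left(\dfrac{cd\log(2c)+d\log(1/\epsilon)+\log(1/\delta)}{\epsilon}\right)$ & \ref{thm:base}, \ref{thm:lower-rest}
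\end{tabular}
\end{center}
The last row refers to the least favorable choice of consistent hypotheses. The restrictions on $d,\epsilon,\delta$ are used only in the lower bounds.

Even for finite classes and the unmodified base algorithm, \eqref{eq:DL} improves to
\[
O\left(\frac{c\log|\cH|+\log(1/\delta)}{\epsilon}\right).
\]
We show that no legal learner beats this in the worst case, once $c\ge4$ and the class may have $c^8$ or more members. The earlier lower bound, due to \citet{DL17}, was smaller by a factor of $\log c$ and applied to one deliberately poor learner.

For a concrete case, take the running example of that paper: a binary taxonomy on $s$ species, whose components are triplets. Here $k=3$ and $\log|\cH|=\Theta(s\log s)$, while the dimension is $s-2$ \citep{AYV23}. For fixed $\delta$ and $c\ge2$, the bound $O(cs\log s/\epsilon)$ becomes $O(cs\log c/\epsilon)$ if every display must be a tree, and $O(s\log c/\epsilon)$ otherwise. In both cases the output need not be a single global tree. We count steps only, and make no claims about running time.

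The main algorithm rests on one observation. The expert controls which correction is made, but not {\em whether} one is made. So by displaying a fixed predictor $f$, the learner obtains ordinary i.i.d.\ labeled examples of the set $B(f)$. It can learn this set, and then it need only reach constant accuracy inside it in order to halve its error.

\subsection{Related work}

The closest work is \citet{DL17}, whose model we adopt. Our analysis of the base algorithm also borrows their idea of accumulating the probability that a hypothesis is refuted. \citet{TD18} study a query-by-committee algorithm for a related form of interactive structure learning.

A correction is a counterexample in the sense of \citet{A88}, so mistake bounds apply to unrestricted learners. For a finite class, halving \citep{L88} and online-to-batch conversion \citep{L89} already give $O(\log(|\cH|/\delta)/\epsilon)$ steps, and we claim no novelty for that case of Theorem~\ref{thm:main}. The same route works with the Littlestone dimension, as in learning with an attack oracle \citep{MHS21}, but that dimension is infinite even for thresholds.

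The corrected component has density at most $c$ relative to a random component, which links the model to smoothed online learning. There, \citet{HRS21} run multiplicative weights over a finite cover of the class. Lemma~\ref{lem:constant} adapts this recipe; by itself it would give order $d\log(c/\epsilon)/\epsilon$ steps. \citet{BRS24} analyze consistent learners on smoothed data, and \citet{B25} treats unknown base measures in the agnostic case. Their cumulative bounds over $T$ rounds grow like $\sqrt T$, which corresponds to order $1/\epsilon^2$ steps. Lemmas~\ref{lem:elim} and~\ref{lem:game} play the roles of the norm comparison and the decoupling inequality of \citet{BRS24}. The quantity $d\log c$ also appears in fully supervised robust learning with $c$ perturbations per point \citep{AKM22}.

Recent work gives dimension-based bounds for PAC learning with bandit feedback \citep{HMMS26} and with yes/no questions about the label \citep{HMS26}. In those models it is the learner, rather than an adversary, that decides which fact is disclosed.

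Concentrating on the region where an earlier predictor errs is a theme of boosting \citep{S90} and of work on removing the $\log(1/\epsilon)$ factor from PAC bounds \citep{S15,H16a,H16b}. We use the optimal learner of \citet{H16a} as a black box.

\section{An illustrative example}
\label{sec:example}

\subsection{A single query}

Suppose there is just one query, and the correct answer is a binary vector with exactly one 1. A legal learner must guess the position of that 1. If the expert always replies that the guessed position should be 0, order $c$ steps are needed. An unrestricted learner can display the all-zero vector and be finished in one step.

Such a shortcut is not always available. If the answer is a run of 1s followed by a run of 0s, the learner can use binary search, and we shall see that it can do no better. Call a family of answers $\{g_z\in\Y^c: z\in\{0,1\}^L\}$ a {\em ladder of depth $L$} if, for every binary string $u$ of length less than $L$, there are a component $j_u$ and labels $y_{u0}\ne y_{u1}$ such that
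\[
g_z(j_u)=y_{ub}\quad\mbox{whenever $z$ begins with $ub$, for } b\in\{0,1\}.
\]
The answers in a ladder are distinct. We need two examples.
\begin{itemize}
\item {\em Thresholds}, with $L=\lfloor\log(c+1)\rfloor$. Read $z$ as an integer in binary, put $g_z(j)=\one[z\ge j]$, and let $j_u$ be the integer $u10\cdots0$.
\item {\em Prefixes}, with $L=\lfloor\log k\rfloor$, provided $k\le2^c$. Use $L$-bit strings as labels, let $g_z(j)$ be $z$ with all bits after the $j$th set to 0, and let $j_u=|u|+1$.
\end{itemize}
Both have dimension 1. The first is a chain, and in the second the label of any component determines those of the earlier ones. The deeper of the two has $L\ge\frac14\log(ck)$.

\subsection{A lower bound for all learners}
\label{sec:lower-all}

Take that ladder, and let $\epsilon\le1/64$ and $\delta\le1/4$. As in \citet{EHKV89}, we put most of the mass on an uninformative query. Let $\Q=\{0,1,\ldots,d\}$, with $\mu(i)=8\epsilon/d$ for $i\ge1$. A hypothesis is a tuple $(z_1,\ldots,z_d)$. It answers query $i\ge1$ with $g_{z_i}$, and query 0 with a fixed answer. This class has dimension $d$. Draw the target uniformly at random.

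On query $i\ge1$, the expert goes through the proper prefixes $u$ of $z_i$, shortest first, and corrects the first $j_u$ that is displayed wrongly. In that case we also disclose to the learner the first $|u|+1$ bits of $z_i$. If no $j_u$ is wrong, we disclose all of $z_i$. In this second case, and on query 0, the expert corrects the lowest-numbered wrong component if there is one.

The feedback is a function of the display and the disclosed string. For a given display, the event that a string $w$ is disclosed is either impossible or is the event that $z_i$ begins with $w$. Hence, given everything the learner has seen, the undisclosed bits are independent and uniform. A disclosure continues past a previously unknown bit only if the display matched that bit, which has probability at most $1/2$. So each occurrence of query $i$ discloses at most two new bits in expectation.

After $N\le dL/(64\epsilon)$ steps, the expected number of disclosed bits of $z_i$ is at most $16\epsilon N/d\le L/4$. With probability at least $3/4$ some bit remains hidden, and so the output is wrong on query $i$ with probability at least $3/8$. Let $X\in[0,1]$ be the fraction of the queries $1,\ldots,d$ on which it is wrong. Since $\E X\ge3/8$, we have $\Pr[X>1/8]\ge2/7>\delta$. The error is $8\epsilon X$, so the learner fails for some target.

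For the dependence on $\delta$, keep just two hypotheses that differ only on query 1, and let $\mu(1)=2\epsilon$ and $\mu(0)=1-2\epsilon$. With probability $(1-2\epsilon)^N\ge2^{-4\epsilon N}$, query 1 never occurs. For one of the two targets the failure probability is thus at least $2^{-4\epsilon N-1}$, which exceeds $\delta$ when $N<\log(1/\delta)/(8\epsilon)$.

The two arguments together give our first theorem.

\begin{theorem}\label{thm:lower-all}
Let $c,d\ge1$, $2\le k\le2^c$, $\epsilon\le1/64$ and $\delta\le1/4$. There is a class of dimension $d$ for which every learner needs $\Omega((d\log(ck)+\log(1/\delta))/\epsilon)$ steps.
\end{theorem}

\section{Main result}
\label{sec:main}

We treat finite and infinite classes together. Let
\[
\Lambda(m)=\max_{q_1,\ldots,q_m}\log\big|\{(h(q_1),\ldots,h(q_m)):h\in\cH\}\big|,
\]
a nondecreasing function of $m$. Say that $\cH$ has {\em complexity $(D,d)$} if $d\ge0$, $D\ge\max\{1,d\log(2c)\}$, and
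\begin{equation}\label{eq:growth}
\Lambda(m)\le\alpha m+D+d\log(1/\alpha)\qquad\mbox{for all $m\ge1$ and $0<\alpha\le1$.}
\end{equation}
A finite class with at least two members has complexity $(\log|\cH|,0)$.

A class of dimension at most $d$, where $d\ge1$, has complexity $(d\log(6ck^2),d)$. Indeed, by \citet{HL95} it induces at most $\sum_{i\le d}\binom ni k^{2i}$ labelings of any $n$ points. Taking $n=cm$ gives
\[
2^{\Lambda(m)}\le k^{2d}\binom{cm+d}{d}\le(eck^2)^d\Big(1+\frac md\Big)^d\le\Big(\frac{2eck^2}{\alpha}\Big)^d\Big(1+\frac{\alpha m}{2d}\Big)^d\le\Big(\frac{6ck^2}{\alpha}\Big)^d2^{\alpha m}.
\]
In this section and the next, $\cH$ has complexity $(D,d)$ and $0<\epsilon,\delta<1$.

\begin{theorem}\label{thm:main}
There is an unrestricted learner that, for every target, distribution and expert, stops after
\[
O\left(\frac{D+\log(1/\delta)}{\epsilon}\right)
\]
steps and, with probability at least $1-\delta$, outputs a predictor of error at most $\epsilon$. In particular, $O((d\log(ck)+\log(1/\delta))/\epsilon)$ steps suffice for any class of dimension $d\ge1$.
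\end{theorem}

We first show how to reach error $1/6$. We then give a two-phase procedure that uses this to halve the error of any predictor.

\subsection{Eliminating hypotheses with adaptive tests}

We begin with a standard martingale estimate.

\begin{lemma}\label{lem:mart}
Let $X_1,\ldots,X_n\in[0,1]$ be an adapted sequence, and let $m_t$ be the mean of $X_t$ given the past. Each of the following holds with probability at least $1-\eta$:
\[
\sum_tm_t\le2\sum_tX_t+2\log(1/\eta),\qquad\qquad\sum_tX_t\le2\sum_tm_t+\log(1/\eta).
\]
\end{lemma}
\begin{proof}
On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. Hence $\exp\sum_t(m_t/2-X_t)$ and $\exp\sum_t(X_t-2m_t)$ have mean at most 1. Apply Markov's inequality.
\end{proof}

The next lemma is the double-sample argument of \citet{VC71}, with the swaps made sequentially as in \citet{RST11}. Its point is that the queries are i.i.d.\ even though the feedback is not.

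A {\em test} is a function $\phi:\Q\times\Y^c\to\{0,1\}$ with $\phi(q,h^*(q))=0$ for all $q$. Let $q_1,\ldots,q_n$ be i.i.d.\ from $\mu$, and let each test $\phi_t$ be determined by $q_1,\ldots,q_{t-1}$. Say that $h$ {\em survives} if $\phi_t(q_t,h(q_t))=0$ for all $t\le n$. Put
\[
w_t(h)=\Pr_{q\sim\mu}[\phi_t(q,h(q))=1],\qquad W=\sup\Big\{\sum_{t\le n}w_t(h): h\in\cH\mbox{ survives}\Big\}.
\]

\begin{lemma}\label{lem:elim}
$\E\,2^W\le2^{\Lambda(2n)}$. Consequently $\E W\le\Lambda(2n)$, and $W\le\Lambda(2n)+\log(1/\eta)$ with probability at least $1-\eta$.
\end{lemma}
\begin{proof}
Draw an independent second sample $q'_1,\ldots,q'_n$ and define
\[
Z(h)=\prod_{t\le n}\big(1-\phi_t(q_t,h(q_t))\big)\big(1+\phi_t(q'_t,h(q'_t))\big).
\]
If $h$ survives, the mean of $Z(h)$ over the second sample is $\prod_t(1+w_t(h))\ge2^{\sum_tw_t(h)}$. Therefore $\E\,2^W\le\E\max_hZ(h)$.

Generate both samples by drawing $n$ pairs of queries and then tossing a fair coin for each $t$ to decide which member of pair $t$ is $q_t$. Condition on the pairs. Now $Z(h)$ depends on $h$ only through its answers to $2n$ fixed queries, so the maximum is over at most $2^{\Lambda(2n)}$ fixed representatives. Fix one of them. The first $t-1$ coins determine $\phi_t$, and hence its two values $a,b\in\{0,1\}$ on pair $t$. Averaged over coin $t$, the $t$th factor of $Z(h)$ is
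\[
\tfrac12(1-a)(1+b)+\tfrac12(1-b)(1+a)=1-ab\le1.
\]
So each representative has $\E Z(h)\le1$, and summing over them proves the first claim. The others follow from the inequalities of Jensen and Markov.
\end{proof}

\subsection{Reaching constant error}

The {\em vote} of predictors $f_1,\ldots,f_m$ answers each $q$ with the most frequent of the vectors $f_1(q),\ldots,f_m(q)$. It is wrong only where at least half of them are, so its error is at most $\frac2m\sum_t\err(f_t)$. A vote of legal predictors is legal.

\begin{lemma}\label{lem:constant}
There is an unrestricted learner that takes $O(D+\log(1/\eta))$ steps and, for every target, distribution and expert, has error at most $1/6$ with probability at least $1-\eta$.
\end{lemma}
\begin{proof}
Let $m$ be specified below, and put $\lambda=\Lambda(2m)+\log(3/\eta)$. The learner first watches $m$ queries go by, ignoring the feedback. It forms $\cH_0\subseteq\cH$ by keeping one hypothesis for each pattern of answers to these queries, so that $\log|\cH_0|\le\lambda$. Some $g\in\cH_0$ agrees with $h^*$ on all of them. By Lemma~\ref{lem:elim} with the test $\one[y\ne h^*(q)]$, we have $\err(g)\le\lambda/m$ with probability at least $1-\eta/3$.

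For $m$ further steps, the learner runs weighted majority \citep{LW94} on $\cH_0$, starting from unit weights. Its predictor $f_t$ gives each component the label of greatest total weight. After a correction, it halves the weight of every hypothesis that is wrong on the corrected component. The output is the vote of these $m$ predictors.

Let $K$ be the number of these steps on which $g$ is wrong, and $M$ the number of corrections. By Lemma~\ref{lem:mart}, $K\le3\lambda$ except with further probability $\eta/3$. At a correction, the true label holds at most half of the weight, so the total weight is multiplied by at most $3/4$. Thus $2^{-K}\le|\cH_0|(3/4)^M$, which gives $M\le10\lambda$. By Lemma~\ref{lem:mart} again, $\sum_t\err(f_t)\le22\lambda$ except with further probability $\eta/3$. The vote then has error at most $44\lambda/m$.

Taking $\alpha=2^{-11}$ in \eqref{eq:growth} gives $\lambda\le m/1024+12D+\log(3/\eta)$. So $44\lambda/m\le1/6$ for a suitable $m=O(D+\log(1/\eta))$.
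\end{proof}

\subsection{Locate-and-repair algorithm}

Theorem~\ref{thm:main} follows from Lemma~\ref{lem:constant} and the next lemma, with $A=D$.

\begin{lemma}\label{lem:amplify}
Let $A\ge D$. Suppose that for each $\eta$, a learner $\mathcal A$ takes $n_0(\eta)=O(A+\log(1/\eta))$ steps and, for every target, distribution and expert, has error at most $1/6$ with probability at least $1-\eta$. Then error $\epsilon$ can be reached with probability at least $1-\delta$ in $O((A+\log(1/\delta))/\epsilon)$ steps. If $\mathcal A$ is legal, so is the new learner.
\end{lemma}

The new learner starts with any $f\in\cH$ and runs stages $i=1,\ldots,I$, where $I=\lceil\log(1/\epsilon)\rceil$. Stage $i$ uses the parameters $\gamma=2^{-i}$ and $\eta=\delta\cdot2^{i-I-3}$.
\begin{itemize}
\item {\em Phase 1 (locate).} Display $f$ for $O((D+\log(1/\eta))/\gamma)$ steps, recording only which queries get corrected. From these, compute an estimate $R$ of $B(f)$, as described below.
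\item {\em Phase 2 (repair).} Take $\lceil4(n_0(\eta)+\log(1/\eta))/\gamma\rceil$ steps. Let a fresh copy of $\mathcal A$ handle the first $n_0(\eta)$ queries that fall in $R$. On all other queries, display $f$ and ignore the feedback. Let $g$ be the output of $\mathcal A$, or $g=f$ if it did not finish.
\item Replace $f$ by the predictor $f'$ that equals $g$ on $R$ and $f$ elsewhere.
\end{itemize}
If $\mathcal A$ is legal, then so is every predictor that appears here. We will show that if $\err(f)\le2\gamma$ at the start of a stage, then $\err(f')\le\gamma$ with probability at least $1-3\eta$.

\subsection{Analysis for Phase 1}

We use the following theorem of \citet{H16a}. For any family of sets of VC dimension at most $V$, where $V\ge1$, there is a rule with this property: for any $\mu$ and any set $B$ in the family, given $O((V+\log(1/\eta))/\gamma)$ i.i.d.\ points labeled by membership in $B$, it returns a set $R$ that, with probability at least $1-\eta$, satisfies
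\begin{equation}\label{eq:locate}
\mu(R\,\triangle\,B)\le\gamma/2.
\end{equation}

In Phase 1 a query is corrected exactly when it lies in $B(f)$, whatever the expert does. Moreover, $B(f)$ belongs to the family
\[
\big\{\{q:h(q)\ne f(q)\}:h\in\cH\big\},
\]
which the learner knows. If this family shatters $m$ queries, then $m\le\Lambda(m)\le m/2+2D$ by \eqref{eq:growth}. Its VC dimension is therefore at most $4D$. We let $R$ be the output of Hanneke's rule, so that \eqref{eq:locate} holds for $B=B(f)$ with probability at least $1-\eta$.

\subsection{Analysis for Phase 2}

\begin{proof}[Proof of Lemma~\ref{lem:amplify}]
Assume $\err(f)\le2\gamma$ and \eqref{eq:locate}. Then $\mu(R)\le5\gamma/2$, and
\[
\err(f')=\mu(B(f)\setminus R)+\mu(B(g)\cap R)\le\gamma/2+\mu(B(g)\cap R).
\]
If $\mu(R)\le\gamma/2$, this is at most $\gamma$. Otherwise, Lemma~\ref{lem:mart} shows that at least $n_0(\eta)$ queries of Phase 2 fall in $R$, with probability at least $1-\eta$.

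Condition on which steps fall in $R$, and on the queries at the remaining steps. The queries passed to $\mathcal A$ are then i.i.d.\ from $\mu(\cdot\mid R)$. The feedback on each of them is valid and does not depend on the later ones. So $\mathcal A$ faces an instance of the same learning problem, and with probability at least $1-\eta$ we have $\mu(B(g)\cap R)\le\mu(R)/6<\gamma/2$. Again $\err(f')\le\gamma$.

The assumption $\err(f)\le2\gamma$ is trivial in stage 1. By induction, the final error is at most $2^{-I}\le\epsilon$, except with probability $\sum_{i\le I}3\delta\cdot2^{i-I-3}\le\delta$. The number of steps is
\[
\sum_{i=1}^IO\Big(2^i\big(A+\log(1/\delta)+I-i+3\big)\Big)=O\left(\frac{A+\log(1/\delta)}{\epsilon}\right).\qedhere
\]
\end{proof}

\section{Generalization bound for the base algorithm}
\label{sec:base}

We now return to the learner that merely stays consistent.

\begin{theorem}\label{thm:base}
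There is an absolute constant $C$ for which the following holds. Let $n$ be a power of two with
\[
n\ge C\cdot\frac{cD+d\log(1/\epsilon)+\log(1/\delta)}{\epsilon}.
\]
For every target, distribution, expert and rule for choosing consistent hypotheses, with probability at least $1-\delta$, at least half of $h_n,\ldots,h_{2n-1}$ have error at most $\epsilon$.
\end{theorem}

For a finite class the requirement is $n\ge C(c\log|\cH|+\log(1/\delta))/\epsilon$. The proof bounds the error inside a fixed region using corrections, first in expectation and then with high probability. It then uses acceptances to bound the error outside a suitably chosen region.

\subsection{A selection game}

Fix $h^*$, $\mu$ and a region $R\subseteq\Q$. In the following game, a single player stands for both learner and expert. The state is a set $V\subseteq\cH$ containing $h^*$. In each round, the player chooses
\begin{itemize}
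\item a hypothesis $h\in V$ and a set $S\subseteq B(h)\cap R$, and
\item for each $q\in S$, a component $J(q)$ on which $h$ is wrong.
\end{itemize}
Then $q\sim\mu$ is drawn. If $q\notin S$, nothing happens. If $q\in S$, the player scores a point and the state becomes $V[q,J(q)]$, where $V[q,j]=\{h'\in V:h'(q,j)=h^*(q,j)\}$.

Let $v_n(V)$ be the supremum of the expected score over $n$ rounds. A strategy that is valid from $V$ is valid from any superset of $V$, so $v_n$ is monotone under inclusion.

\begin{lemma}\label{lem:game}
$v_n(\cH)\le n\mu(R)/32+432cD$.
\end{lemma}
\begin{proof}
First let $R=\Q$. Fix a strategy, with choices $(h_t,S_t,J_t)$ and expected score $v$. Draw an extra query $q\sim\mu$ independently of the game, and let $M$ be the number of $t$ with $q\in S_t$. Then $\E M=v$.

Let $P$ count the pairs $s<t$ with $q\in S_s\cap S_t$ and $J_s(q)=J_t(q)$. As there are only $c$ components, Cauchy--Schwarz gives $P\ge(M^2/c-M)/2$.

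To bound $P$ from above, use the tests
\[
\phi_s(q,y)=\one\big[q\in S_s\mbox{ and }y_{J_s(q)}\ne h^*(q,J_s(q))\big].
\]
Every pair counted by $P$ has $\phi_s(q,h_t(q))=1$. The rules of the game ensure that $h_t$ survives the first $t-1$ tests. So by Lemma~\ref{lem:elim},
\[
\E P\le\sum_{t\le n}\E\sum_{s<t}w_s(h_t)\le n\Lambda(2n).
\]
It follows that $v^2\le\E M^2\le cn(1+2\Lambda(2n))$. Taking $\alpha=2^{-12}/c$ in \eqref{eq:growth} gives $\Lambda(2n)\le2^{-11}n/c+13D$, and hence
\[
v^2\le n^2/1024+27cDn\le(n/32+432cD)^2.
\]

For general $R$ of positive mass, condition on which rounds have their query in $R$, and on the other queries. If there are $n'$ such rounds, they form an $n'$-round game for the distribution $\mu(\cdot\mid R)$. Its expected score is at most $n'/32+432cD$, and $\E n'=n\mu(R)$.
\end{proof}

\subsection{From expectation to high probability}

Amplifying Lemma~\ref{lem:game} by repetition would multiply $cD$ by $\log(1/\delta)$. To make the two terms add, we use the value of the game as a potential. Value functions are used in a similar spirit by \citet{AGS14}, to bound the variance of optimal policies. What matters here is that the player is free to decline any point that would cost more than one unit of future value.

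\begin{lemma}\label{lem:region}
Consider $n$ consecutive steps of the base algorithm, and a region $R$ determined before the first of them. With probability at least $1-\eta$, the hypotheses used in these steps satisfy
\[
\sum_t\mu(B(h_t)\cap R)\le\frac{n\mu(R)}{16}+864cD+2\log(1/\eta).
\]
\end{lemma}
\begin{proof}
Condition on the earlier history, and number the steps $1,\ldots,n$. Let $S_t=B(h_t)\cap R$. For $q\in S_t$, let $J_t(q)$ be the component the expert would correct if $q_t=q$. Since each $h_t$ is consistent, this is a valid play of the game from $V_1=\cH$. Let $V_t$ be the state before step $t$, and put $\Phi_t=v_{n-t+1}(V_t)$, so that $\Phi_{n+1}=0$. Define
\[
x_t(q)=\min\big\{1,\ v_{n-t}(V_t)-v_{n-t}(V_t[q,J_t(q)])\big\}\quad\mbox{for }q\in S_t,
\]
and $x_t(q)=0$ otherwise. By monotonicity, $x_t(q)\in[0,1]$. Let $m_t=\E_{q\sim\mu}x_t(q)$, and note that $m_t\le\mu(S_t)$.

One strategy available from $V_t$ is to play $h_t$ and $J_t$ with the smaller set $\{q\in S_t:x_t(q)<1\}$, and to continue nearly optimally. Relative to $v_{n-t}(V_t)$, this gains $1-x_t(q)$ on every $q\in S_t$. Therefore
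\[
\Phi_t\ge v_{n-t}(V_t)+\mu(S_t)-m_t.
\]
In the actual play, $v_{n-t}(V_t)\ge\Phi_{t+1}+x_t(q_t)$. Combining these and summing over $t$,
\[
\Phi_1\ge\sum_t\big(\mu(S_t)-m_t\big)+\sum_tx_t(q_t).
\]
By Lemma~\ref{lem:mart}, with probability at least $1-\eta$ the last sum is at least $\frac12\sum_tm_t-\log(1/\eta)$. In that case $\Phi_1\ge\frac12\sum_t\mu(S_t)-\log(1/\eta)$. Now bound $\Phi_1$ by Lemma~\ref{lem:game}.
\end{proof}

\subsection{Using the accepted queries}

\begin{proof}[Proof of Theorem~\ref{thm:base}]
Write $n=2^I$. For $0\le i\le I$, let block $i$ consist of steps $2^i,\ldots,2^{i+1}-1$, and let $E_i$ be the sum of $\err(h_t)$ over this block. Let $R_i$ be the set of queries on which more than half of the block's hypotheses are wrong. Then $\mu(R_i)\le2E_i/2^i$.

Fix $i<I$ and put $\eta_i=\delta\cdot2^{i-I-1}$. We bound $E_{i+1}$ in two parts.

{\em Outside $R_i$.} Apply Lemma~\ref{lem:elim} to block $i$, with the tests $\phi_t(q,y)=\one[h_t(q)=h^*(q)\ne y]$. An acceptance reveals the whole answer, so every hypothesis $h$ used in block $i+1$ survives. By the definition of $R_i$, we have $\sum_tw_t(h)\ge2^{i-1}\mu(B(h)\setminus R_i)$. Thus, with probability at least $1-\eta_i$,
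\[
\sum_{t\in\text{block }i+1}\mu(B(h_t)\setminus R_i)\le4\Lambda(n)+4\log(1/\eta_i).
\]

{\em Inside $R_i$.} Apply Lemma~\ref{lem:region} to block $i+1$. With probability at least $1-\eta_i$,
\[
\sum_{t\in\text{block }i+1}\mu(B(h_t)\cap R_i)\le\frac{E_i}{4}+864cD+2\log(1/\eta_i).
\]

Since $\sum_{i<I}2\eta_i\le\delta$, with probability at least $1-\delta$ we have, for all $i<I$,
\[
E_{i+1}\le E_i/4+4\Lambda(n)+864cD+6\log(1/\delta)+6(I-i+1).
\]
Unrolling from $E_0\le1$ gives $E_I\le6\Lambda(n)+O(cD+\log(1/\delta))$. By \eqref{eq:growth} with $\alpha=\epsilon/24$,
\[
E_I\le\epsilon n/4+O\big(cD+d\log(1/\epsilon)+\log(1/\delta)\big).
\]
For $C$ large enough this is at most $\epsilon n/2$, and then at most half of the $n$ hypotheses in block $I$ have error above $\epsilon$.
\end{proof}

\subsection{Legal learners}

The term $d\log(1/\epsilon)$ can be removed without ever displaying an ill-formed answer.

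\begin{theorem}\label{thm:legal}
There is a legal learner that, for every target, distribution and expert, reaches error $\epsilon$ with probability at least $1-\delta$ in $O((cD+\log(1/\delta))/\epsilon)$ steps.
\end{theorem}
\begin{proof}
Run the base algorithm for a suitable $O(cD+\log(1/\eta))$ steps. By Lemma~\ref{lem:region} with $R=\Q$, its hypotheses have average error at most $1/12$ with probability at least $1-\eta$. Their vote is legal and then has error at most $1/6$. Apply Lemma~\ref{lem:amplify} with $A=cD$.
\end{proof}

\section{Lower bounds on the number of steps with legal displays}
\label{sec:lower}

It remains to show that the factor $cD$ cannot be avoided. We use linear functions over a prime field, as \citet{L20} did for deterministic learners with bandit feedback. There is a difficulty when the target is fixed in advance: a learner that guesses the value of such a function will sometimes be lucky, and will then learn a great deal. We therefore ask for {\em two} values in each query, which lets the expert conceal a single lucky guess.

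\begin{theorem}\label{thm:lower-legal}
Let $d\ge8$ and $\epsilon\le1/64$, and let $p\le c/2$ be prime. There exist a binary class $\cH$ of size $p^d$ and VC dimension at most $d$, a distribution, and an expert, with the following property. Any learner whose displays are legal and that takes
\[
N\le\frac{p\,d\log p}{256\,\epsilon}
\]
steps has, for some target, error greater than $\epsilon$ with probability at least $7/16$. This holds even if the learner is randomized, knows $\mu$, and may output any predictor.
\end{theorem}
\begin{proof}
{\em The instance.} A dummy query, on which every hypothesis is zero, has mass $1-8\epsilon$. The remaining mass is spread uniformly over pairs $(x_1,x_2)\in\F_p^d\times\F_p^d$. Index $2p$ of the components by $\{1,2\}\times\F_p$; any others are always zero. For each $a\in\F_p^d$, let
\[
h_a\big((x_1,x_2),(i,y)\big)=\one[\langle a,x_i\rangle=y].
\]
Each of these components expresses a linear equation in $a$. Suppose a set of equations is shattered. Subtracting a solution of all of them from a solution of all but exactly one gives a vector orthogonal to all the coefficient vectors except that one. The coefficient vectors are therefore linearly independent, and the VC dimension is at most $d$.

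Distinct hypotheses disagree on mass $8\epsilon(1-p^{-2})>2\epsilon$. So the output is within $\epsilon$ of at most one of them, and we may regard the learner as outputting an estimate $\hat a$ of the target $a$. Draw $a$ uniformly.

A legal display on $(x_1,x_2)$ amounts to guesses $y_1,y_2$ for $\langle a,x_1\rangle,\langle a,x_2\rangle$. If both are right, the expert accepts. Otherwise it picks $i$ uniformly among the wrong guesses, and reports that component $(i,y_i)$ should be 0. Its response thus lies in $\{1,2,\text{accept}\}$.

{\em A reference experiment.} Let $\Pr_0$ describe the same process, except that responses to non-dummy queries ignore $a$: the response is ``accept'' with probability $1/p$, and is otherwise 1 or 2 with equal probability. On histories that are impossible in the real process, let the learner behave in any legal way. Let $L_t(a)$ be the likelihood ratio of the first $t$ steps, real to reference, given $a$.

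In the real process, the increment $\Delta_t=\log L_t(a)-\log L_{t-1}(a)$ is zero on the dummy query. On other queries it equals $-\log(1-1/p)$, or $1-\log(1-1/p)$, or $\log p$, according as zero, one or two guesses are right. On those queries, then,
\begin{equation}\label{eq:increment}
0\le\Delta_t\le\frac2p+\one[\mbox{some guess is right}]+\one[\mbox{both are right}]\cdot\log p.
\end{equation}

{\em Right guesses are rare.} Let $G_t$ be the event that $L_{t-1}(a)\le p^{d/2}$. Given the first $t-1$ steps, define a measure on $\F_p^d$ by
\[
\nu(a)=p^{-d}L_{t-1}(a)\cdot\one[L_{t-1}(a)\le p^{d/2}].
\]
Then $\nu(a)\le p^{-d/2}$ for all $a$, and the total mass $|\nu|$ satisfies $\E_0|\nu|\le1$.

For uniform $(x_1,x_2)$, let $\psi$ be one of the maps $a\mapsto\langle a,x_i\rangle$, with $r=p$ possible values, or the map $a\mapsto(\langle a,x_1\rangle,\langle a,x_2\rangle)$, with $r=p^2$. Distinct points collide under $\psi$ with probability exactly $1/r$. Hence
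\[
\E_\psi\sum_y\Big(\nu(\psi^{-1}(y))-\frac{|\nu|}{r}\Big)^2=\Big(1-\frac1r\Big)\sum_a\nu(a)^2\le p^{-d/2}|\nu|,
\]
and so $\E_\psi\max_y\nu(\psi^{-1}(y))\le|\nu|/r+p^{-d/4}\sqrt{|\nu|}$. Given that $q_t$ is not the dummy, the real probability that $G_t$ holds and $\psi(a)$ is guessed correctly is therefore at most
\[
\E_0\,\E_\psi\max_y\nu(\psi^{-1}(y))\le\frac1r+p^{-d/4}\le\frac2r,
\]
where we used $d\ge8$. Together with \eqref{eq:increment}, this gives
\[
\E\big[\Delta_t\one[G_t]\big]\le8\epsilon\Big(\frac2p+\frac4p+\frac{2\log p}{p^2}\Big)\le\frac{64\epsilon}{p}.
\]

{\em Conclusion.} If $L_N(a)>p^{d/2}$, then $\sum_{t\le N}\Delta_t\one[G_t]>(d/2)\log p$. By Markov's inequality, this has probability at most $128\epsilon N/(pd\log p)\le1/2$. On the other hand, $\hat a$ is independent of $a$ in the reference experiment, so
\[
\Pr\big[\hat a=a\mbox{ and }L_N(a)\le p^{d/2}\big]\le p^{d/2}\cdot{\Pr}_0[\hat a=a]=p^{-d/2}\le\frac1{16}.
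\]
The learner thus succeeds with probability at most $9/16$.
\end{proof}

We can now match Theorems~\ref{thm:base} and~\ref{thm:legal} term by term.

\begin{theorem}\label{thm:lower-rest}
Let $\epsilon\le1/64$ and $\delta\le1/4$.
\begin{enumerate}
\item[(a)] In the worst case over binary classes of VC dimension at most $d$, where $d\ge8$, legal learners need $\Omega((cd\log(2c)+\log(1/\delta))/\epsilon)$ steps.
\item[(b)] Over the same classes, and over rules for choosing consistent hypotheses, the base algorithm needs $\Omega((cd\log(2c)+d\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ steps.
\item[(c)] In the worst case over binary classes of size at most $M$, where $c\ge4$ and $M\ge c^8$, legal learners and the base algorithm both need $\Omega((c\log M+\log(1/\delta))/\epsilon)$ steps.
\end{enumerate}
\end{theorem}
\begin{proof}
It is enough to obtain each term separately. The term $\log(1/\delta)/\epsilon$ comes from the two-hypothesis example in Section~\ref{sec:lower-all}.

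For $c\ge4$, Bertrand's postulate gives a prime $p\in(c/4,c/2]$. Theorem~\ref{thm:lower-legal} then yields the first term in (a), and with $d=\lfloor\log M/\log p\rfloor\ge8$ it yields the first term in (c). For $c<4$, the first term in (a) follows from Theorem~\ref{thm:lower-all}.

In the two-hypothesis example and in Theorem~\ref{thm:lower-legal}, the target is the only hypothesis with error at most $\epsilon$. Let the base algorithm keep each hypothesis until it is refuted. It then succeeds within $N$ steps only if $h_N=h^*$, so both of these lower bounds apply to it.

It remains to obtain the term $d\log(1/\epsilon)/\epsilon$ in (b), which also covers the first term of (b) when $c<4$. This is the classical coupon-collector obstruction to consistent learning (see \citealp{AO07}). Let $\mu$ be uniform on $m=\lfloor d/(2\epsilon)\rfloor$ queries. Each hypothesis answers at most $d$ queries with the all-one vector and the rest with the all-zero vector, and the target is zero everywhere. As long as it can, the learner picks a hypothesis that is nonzero on $d$ queries it has not yet seen. Such a hypothesis is consistent and has error $d/m>\epsilon$.

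Let $U$ be the number of unseen queries after $N\le(m/2)\log(m/(4d))$ steps. Then $\E U\ge m\cdot4^{-N/m}\ge4d$. As $U$ is a sum of negatively correlated indicators, its variance is at most $\E U$, and Chebyshev's inequality gives $\Pr[U<d]\le4/9$. So with probability at least $5/9$, all of the first $N$ hypotheses have error above $\epsilon$. Finally, $m\ge d/(4\epsilon)$ and $m/(4d)\ge1/(16\epsilon)\ge\epsilon^{-1/3}$, so $N$ may be taken to be $\Omega(d\log(1/\epsilon)/\epsilon)$.
\end{proof}

\end{document}
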